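\documentclass{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage{algorithm,algpseudocode}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\UDS}{\texttt{UDS}}
\newcommand{\Dem}{\mathrm{Demand}}
\newcommand{\Upd}{\mathrm{Update}}
\newcommand{\Sweep}{\mathrm{Sweep}}

\title{\bf Query-Efficient Gross Substitutes Optimization\\ Through Unimodality}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study how many value and demand queries are needed to find a most valuable set of $k$ items out of $n$.
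Babaioff, Dobzinski and Kupfer showed that this number is polylogarithmic for weighted matroid rank valuations and exponential for submodular ones.
They left open the intermediate class of gross substitutes.
This paper answers their question with a counting form of unimodality.
A zero-error randomized algorithm solves every gross substitutes instance with $\cO(\log^2 n)$ expected queries, for arbitrary real values and adversarial tie-breaking.
When the optimal increments are distinct, $\cO(\log n)$ queries suffice, and we prove that this is optimal.
Deterministic algorithms need $\Theta(n)$ queries.
Both lower bounds already hold for additive valuations.
\end{abstract}

\section{Introduction}

A valuation assigns a value $v(S)$ to every subset $S$ of a groundset $E$ of $n$ items.
It is usually accessed through two oracles.
A \emph{value query} returns $v(S)$.
A \emph{demand query} posts one price per item and returns a most profitable set.
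A basic task is to find a \emph{$k$-optimal set}, that is, a set of highest value among those of size $k$.
This is the task of a buyer facing a menu whose prices depend only on bundle sizes.
Babaioff, Dobzinski and Kupfer~\cite{BDK} proposed the number of queries that the buyer needs as a measure of the simplicity of a menu, and called it the \emph{primitive complexity}.

They proved that polylogarithmically many queries suffice for weighted matroid rank valuations, whereas submodular valuations require exponentially many.
The case of \emph{gross substitutes}, which lies between the two, was left open.
For this class, the greedy algorithm makes $\cO(nk)$ value queries, and a standard search over a uniform price makes $\cO(n)$ queries.
Bisection on the price gives no bound in terms of $n$ alone.
The bottleneck is the choice of a good price.
In a weighted matroid, every positive price at which the demand changes is the value of one item.
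For gross substitutes, these prices are differences between the optimal values of two unknown sets.

A related idea appears in the work of Delage and Gaudel~\cite{DG} on matroid bandits.
They use \emph{unimodality}, the fact that tests on single elements detect global optimality, to decide when an optimization oracle is worth calling.
We show that tests on single elements also tell \emph{at which price} to call it.
Counting the elements that pass a local test, around any set at all, bounds the size of the global optimum.

\paragraph{Contributions}
We present Unimodal Demand Search (\UDS), an algorithm that always returns a $k$-optimal set of a gross substitutes valuation.
Call \emph{slopes} the increments of the optimal value from one size to the next.
Our results are:
\begin{enumerate}
\item \UDS{} makes $\cO(\log^2 n)$ queries in expectation, with no assumption on the values or on tie-breaking, which answers the question of~\cite{BDK};
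\item $\cO(\log n)$ queries suffice if the slopes are distinct, or if the values are integers of any magnitude; and
\item for every $1\le k<n$, randomized algorithms need $\Omega(\log n)$ queries and deterministic ones need more than $n/3-1$, even for additive valuations with distinct slopes.
\end{enumerate}

Section~\ref{sec:related} reviews earlier work and Section~\ref{sec:background} fixes the model.
Section~\ref{sec:approach} proves the counting form of unimodality and describes \UDS.
Section~\ref{sec:analysis} gives the upper and lower bounds.
The two longer proofs are in the appendix.

\section{Related Work}\label{sec:related}

\paragraph{Unimodality and Oracle Calls}
The algorithm \texttt{MAUB}~\cite{DG}, which builds on the unimodal bandits of~\cite{CP}, maintains a leader among the bases of a matroid.
It compares the leader with its exchange neighbors, and calls the greedy algorithm only when one of them is better.
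Our algorithm has a similar division of work between local tests and a global oracle.
Unimodality is used in~\cite{DG} as a yes-or-no certificate for a linear objective.
We need a quantitative version, valid for nonlinear objectives and around sets that are far from optimal.

\paragraph{Optimization with Demand Queries}
Table~\ref{tab:bounds} compares our bounds with earlier ones.
The closest work is~\cite{BDK}, which also gives a lower bound for deterministic algorithms on additive valuations.
For more general valuations, Badanidiyuru, Dobzinski and Oren~\cite{BDO} obtain constant-factor approximations with polynomially many demand queries.
To our knowledge, no sublinear bound was known for gross substitutes.

\paragraph{Techniques from Elsewhere}
Selecting by random pivots goes back to Hoare~\cite{Hoare}.
Querying at the slope of a chord is the method of Eisner and Severance~\cite{ES}.
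We repeatedly use the fact that the marginal value of an item is independent of whether the item was sampled.
This symmetry underlies the sampling lemma of G\"artner and Welzl~\cite{GW}; see also Karger~\cite{Karger} for sampling in matroids.

\begin{table}[t]
\centering
\caption{Number of value and demand queries for finding a $k$-optimal set. Upper bounds extend to smaller classes and lower bounds to larger ones.}
\label{tab:bounds}
\begin{tabular}{@{}llll@{}}
\toprule
 & Valuations & Algorithm & Queries\\
\midrule
Greedy \cite{MS} & gross substitutes & deterministic & $\cO(nk)$\\
\cite{BDK} & weighted matroid rank & randomized & $\mathrm{polylog}\,n$\\
\cite{BDK} & submodular & lower bound & exponential\\
\cite{BDK} & additive & deterministic & $\Omega(\sqrt{\log n})$\\
\midrule
Th.~\ref{th:main} & gross substitutes & randomized & $\cO(\log^2 n)$\\
Th.~\ref{th:main}, \ref{th:lower} & gross substitutes, distinct slopes & randomized & $\Theta(\log n)$\\
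Th.~\ref{th:main}, \ref{th:lower} & additive or gross substitutes & deterministic & $\Theta(n)$\\
\bottomrule
\end{tabular}
\end{table}

\section{Background}\label{sec:background}

We abbreviate $S\cup\{e\}$ and $S\setminus\{e\}$ as $S+e$ and $S-e$, and assume $n\ge2$.
The \emph{marginal} of $e$ at $S$ is
\[ v(e\mid S)\triangleq v(S+e)-v(S-e). \]
It is defined for every $e$, and does not depend on whether $e\in S$.

\paragraph{Query Model}
The valuation $v:2^E\to\mathbb{R}$ is monotone, with $v(\emptyset)=0$.
A demand query with prices $(p_e)\in\mathbb{R}_{\ge0}^E$ returns a maximizer of $v(S)-\sum_{e\in S}p_e$.
An adversary chooses among the maximizers, and may use the whole past of the execution.
Only queries are counted.
In the lower bounds, an algorithm is any measurable rule for choosing the queries and the output.

\paragraph{Gross Substitutes}
Gross substitutes valuations coincide with M$^\natural$-concave ones~\cite{FY}.
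They are submodular~\cite{GS}, and they satisfy the following exchange property (\cite[Th.~4.2]{MS}, restated in~\cite[Prop.~2.1]{OS}):
\begin{equation}\label{eq:exchange}
|X|<|Y|\ \Longrightarrow\ \exists y\in Y\setminus X,\quad v(X)+v(Y)\le v(X+y)+v(Y-y).
\end{equation}
We use nothing else about them.
Call \emph{substitutes function} any submodular $v$ with $v(\emptyset)=0$ that satisfies~\eqref{eq:exchange}.
This class is visibly preserved by restriction to a subset, by the contraction $(v/A)(S)\triangleq v(A\cup S)-v(A)$ on $E\setminus A$, by the complementation $S\mapsto v(E\setminus S)-v(E)$, and by adding a multiple of $|S|$.

\begin{definition}[Leaders, slopes]
Let $g(i)\triangleq\max_{|S|=i}v(S)$.
A set $L$ is a \emph{leader} if $v(L)=g(|L|)$.
The \emph{slopes} of $v$ are $t_i\triangleq g(i)-g(i-1)$, for $1\le i\le n$.
We write $\Dem(v,p)$ for any maximizer of $v(S)-p|S|$.
\end{definition}

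The next facts are standard.

\begin{lemma}\label{lem:basic}
Let $v$ be a substitutes function.
\begin{enumerate}
\item[(i)] $t_1\ge\dots\ge t_n$, and every marginal lies in $[t_n,t_1]$.
\item[(ii)] $D=\Dem(v,p)$ is a leader, and $|\{i:t_i>p\}|\le|D|\le|\{i:t_i\ge p\}|$.
\item[(iii)] Let $L$ be a leader. The restriction of $v$ to $L$ has slopes $t_1,\dots,t_{|L|}$, and its leaders are leaders of $v$. The contraction $v/L$ has slopes $t_{|L|+1},\dots,t_n$, and adding $L$ to any of its leaders gives a leader of $v$.
\end{enumerate}
\end{lemma}

\begin{proof}
Applying \eqref{eq:exchange} to leaders of sizes $i-1$ and $i+1$ shows that $g$ is concave.
By submodularity, $t_n\le v(e\mid E)\le v(e\mid S)\le v(\{e\})\le t_1$.
This proves (i).
Item (ii) follows, since $|D|$ maximizes $g(i)-pi$.
If $X$ and $Y$ are leaders with $|Y|=|X|+1$, then \eqref{eq:exchange} forces $X+y$ and $Y-y$ to be leaders.
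Every leader thus belongs to a chain of leaders of all sizes, which gives (iii).
\end{proof}

\paragraph{Queries on Minors}
For $A\subseteq C$, the \emph{minor} $w$ of $v$ between $A$ and $C$ is $v/A$ restricted to $C\setminus A$.
A value of $w$ costs two queries.
To obtain $\Dem(w,p)$ for $p\ge0$, we post price $0$ on $A$, price $p$ on $C\setminus A$, and price $v(E)+1$ elsewhere.
The answer $D$ lies in $C$.
By monotonicity, $D\cup A$ is optimal too, so $D\setminus A$ is a valid answer for $w$.

\section{Unimodal Approach to Price Search}\label{sec:approach}

By Lemma~\ref{lem:basic}, one demand query splits the sorted list of slopes at the posted price, and only the part containing position $k$ has to be kept.
We therefore want a price near the median slope.
We first show how to get one without knowing any slope.

\subsection{Unimodality}

At price $p$, an item $e$ passes the local test at $R$ if adding it to $R$, or removing it from $R$, does not increase the profit.
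The theorem below draws a global conclusion from any number of passed tests.

\begin{theorem}[Counting unimodality]\label{th:count}
For every substitutes function $v$, every set $R$ and every real $p$,
\begin{align}
|\{e\in R: v(e\mid R)\ge p\}|&\le|\{i:t_i\ge p\}|,\label{eq:in}\\
|\{e\notin R: v(e\mid R)\le p\}|&\le|\{i:t_i\le p\}|.\label{eq:out}
\end{align}
\end{theorem}

\begin{proof}
Let $Y$ be the set on the left of \eqref{eq:in}, and assume $a\triangleq|Y|\ge1$.
By submodularity, $v(Y)-v(Y-y)\ge p$ for all $y\in Y$.
Take a leader $X$ of size $a-1$.
By \eqref{eq:exchange}, some $y\in Y\setminus X$ satisfies
\[ g(a)\ge v(X+y)\ge v(X)+v(Y)-v(Y-y)\ge g(a-1)+p. \]
So $t_a\ge p$, which is \eqref{eq:in}.

Let now $Z$ be the set on the left of \eqref{eq:out}, assume $b\triangleq|Z|\ge1$, and let $X=E\setminus Z$.
Since $R\subseteq X$, we have $v(z\mid X)\le p$ for all $z\in Z$.
Take a leader $Y$ of size $n-b+1$.
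By \eqref{eq:exchange}, some $y\in Y\cap Z$ satisfies
\[ g(n-b+1)\le v(y\mid X)+v(Y-y)\le p+g(n-b). \]
So $t_{n-b+1}\le p$, which is \eqref{eq:out}.
\end{proof}

On a groundset of size $m$, call a price $p$ \emph{central} if at least $m/8$ slopes are $\ge p$ and at least $m/8$ slopes are $\le p$.

\begin{corollary}\label{cor:pivot}
Let $w$ be a substitutes function on $m\ge1$ items.
Draw independently a uniform subset $R$ and a uniform item $e$.
Then $p=w(e\mid R)$ is central with probability at least $1/2$.
\end{corollary}

\begin{proof}
Let $a=\lceil m/8\rceil$.
For every $R$, inequality \eqref{eq:in} shows that at most $a-1$ items of $R$ have a marginal strictly above $t_a$.
The event $e\in R$ has probability $1/2$ and is independent of $p$.
Hence
\[ \Prob(p>t_a)=2\,\Prob(e\in R,\ p>t_a)\le 2(a-1)/m<1/4. \]
In the same way, \eqref{eq:out} gives $\Prob(p<t_{m+1-a})<1/4$.
\end{proof}

\subsection{\UDS}

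Algorithm~\ref{alg:uds} maintains two leaders $A\subseteq C$ with $|A|\le k\le|C|$.
Throughout, $G$ denotes the current set $C\setminus A$ and $w$ the current minor between $A$ and $C$.
Given a leader $D$ of $w$, the operation $\Upd(D)$ either \emph{grows}, setting $A\gets A\cup D$ if $|A|+|D|\le k$, or \emph{shrinks}, setting $C\gets A\cup D$ otherwise.
By Lemma~\ref{lem:basic}(iii), it preserves the invariant.

\begin{algorithm}[ht]
\caption{\UDS}\label{alg:uds}
\begin{algorithmic}[1]
\State $A\gets\emptyset$, $C\gets E$
\While{$A\ne C$}
\State $p\gets w(G)/|G|$; $D\gets\Dem(w,p)$ \Comment{Chord step}
\State \textbf{if} $w(D)=p|D|$ \textbf{then return} $A$ together with any $k-|A|$ items of $G$
\State $\Upd(D)$
\State Draw $R\subseteq G$ and $e\in G$ uniformly; $p\gets w(e\mid R)$ \Comment{Pivot step}
\State $\Upd(\Dem(w,p))$
\If{the last update shrank} \Comment{Tie step}
\State $u(S)\triangleq w(S)-p|S|$; $\Upd(\Sweep(u))$
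\Else
\State $u(S)\triangleq w(G\setminus S)-w(G)+p|S|$; $\Upd(G\setminus\Sweep(u))$
\EndIf
\EndWhile
\State \textbf{return} $A$
\end{algorithmic}
\end{algorithm}

\paragraph{Chord Step}
The posted price is the mean slope of $w$.
The best profit is therefore zero if and only if all slopes are equal.
In that case, Lemma~\ref{lem:basic}(i) gives $w(S)=p|S|$ for all $S$, and the returned set is $k$-optimal.
Otherwise $\emptyset\ne D\ne G$, and the update makes $G$ smaller while keeping it non-empty.

\paragraph{Pivot and Tie Steps}
A central price removes a constant fraction of $G$ unless many slopes are equal to it.
If they are, the oracle may keep answering $\emptyset$ or $G$.
Perturbing the price does not help by itself, since the distance to the next slope is unknown and can be arbitrarily small.

After the pivot step, all slopes of $w$ lie on one side of $p$.
By Lemma~\ref{lem:basic}(i), $u$ is then a monotone substitutes function.
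Its slopes are the distances from the slopes of $w$ to $p$.
Its leaders are the leaders of $w$ in the first branch, and their complements in the second.
Algorithm~\ref{alg:sweep} separates, in expectation, a constant fraction of the positive slopes of $u$ from its zero slopes.
It does so by sampling positive marginals at every density.

\begin{algorithm}[ht]
\caption{$\Sweep$}\label{alg:sweep}
\begin{algorithmic}[1]
\Require monotone substitutes function $u$ on $G$
\State $X\gets\emptyset$, $h\gets0$, $K\gets\lceil\log_2(2n)\rceil$
\For{$s=K,K-1,\dots,1$}
\State Draw $R$ by keeping each item of $G$ independently with probability $2^{-s-1}$
\If{$u(X\cup R)<u(G)$}
\State Draw $j_1,j_2,\dots$ independently and uniformly in $G$; let $J_i=\{j_1,\dots,j_{2^i}\}$
\State Move $h$ by unit steps to the least $i\ge0$ with $u(X\cup R\cup J_i)>u(X\cup R)$
\State $\varepsilon\gets\big(u(X\cup R\cup J_h)-u(X\cup R)\big)/(2n)$
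\State $X\gets X\cup\Dem(u/X,\varepsilon)$
\EndIf
\EndFor
\State \textbf{return} $X$
\end{algorithmic}
\end{algorithm}

In the first branch, $\Dem(u/X,\varepsilon)$ is $\Dem(w/X,p+\varepsilon)$.
In the second, it is the complement in $G\setminus X$ of a demand set of $w$ restricted to $G\setminus X$, at price $p-\varepsilon$.
This price is non-negative: all marginals of $u$ are then at most $p$, so $\varepsilon\le p/2$.

\section{Theoretical Analysis}\label{sec:analysis}

\subsection{Query Upper-bound}

We first state what a sweep achieves.

\begin{lemma}[Sweep, proof in App.~\ref{app:sweep}]\label{lem:sweep}
Let $u$ be a monotone substitutes function on at most $n$ items, with exactly $\rho$ positive slopes.
Then $\Sweep(u)$ returns a leader $X$ of $u$ with $|X|\le\rho$ and $\E|X|\ge\rho/33$.
It makes $\cO(\log n)$ queries in expectation.
\end{lemma}

\begin{theorem}\label{th:main}
For every gross substitutes valuation and every $k$, \UDS{} returns a $k$-optimal set and makes $\cO(\log^2n)$ queries in expectation. Moreover:
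\begin{enumerate}
\item[(a)] if the slopes are distinct, \UDS{} without its tie step makes $\cO(\log n)$ queries in expectation;
\item[(b)] if $v$ is integer-valued, $\cO(\log n)$ expected queries suffice as well;
\item[(c)] the chord step alone is a deterministic algorithm with $\cO(n)$ queries.
\end{enumerate}
\end{theorem}

\begin{proof}
Correctness and (c) follow from the invariant and from the discussion of the chord step.

Let $m=|G|$, and let $r$ be $m$ minus the largest multiplicity of a slope of $w$, with $r=0$ if $m=0$.
An update only deletes slopes, so neither $m$ nor $r$ ever increases.
Let $\Phi\triangleq mr$.
This is an integer at most $n^2$, and the algorithm stops within one more iteration once $\Phi=0$.

Consider a pivot step started with $m$ items, and assume that its price $p$ is central.
Denote by $m'$, $r'$ and $\Phi'$ the values after this step.
If $m'\le15m/16$, then $\Phi'\le15\Phi/16$.
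Otherwise, fewer than $m/16$ slopes were deleted.
The remaining ones lie on one side of $p$, so by centrality more than $m/16$ of them equal $p$.
The number $\rho$ of positive slopes of $u$ is thus at most $15m'/16$.
If $\rho=0$, then $\Phi'=0$.
If $\rho>0$, let $X=\Sweep(u)$.
The tie step either keeps only $|X|$ slopes, or deletes $|X|$ slopes that all differ from $p$.
There are three cases.
\begin{itemize}
\item It keeps only $|X|\le\rho$ slopes. Then $m'$ is multiplied by at most $15/16$.
\item It deletes $|X|$ slopes and $\rho\ge m'/2$. Then $m'$ is multiplied by at most $1-|X|/(2\rho)$.
\item It deletes $|X|$ slopes and $\rho<m'/2$. Then $r'=\rho$, and $r'$ is multiplied by at most $1-|X|/\rho$.
\end{itemize}
Since $|X|\le\rho$, in all cases $\Phi'$ is multiplied by at most $1-|X|/(16\rho)$.
By Lemma~\ref{lem:sweep}, this factor has expectation at most $1-1/528$.

With Corollary~\ref{cor:pivot}, each iteration multiplies $\Phi$ by at most $1-1/1056$ in conditional expectation.
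Hence $\Phi$ is still positive after $j$ iterations with probability at most $n^2(1-1/1056)^j$.
There are thus $\cO(\log n)$ iterations in expectation.
Each has conditional expected cost $\cO(\log n)$, which proves the main bound.

For (a), at most one slope equals $p$.
By Lemma~\ref{lem:basic}(ii), a central price leaves at most $7m/8+1$ items, which is at most $15m/16$ when $m\ge16$.
Below this size, the chord step finishes in $\cO(1)$ iterations.
Each iteration now costs $\cO(1)$ queries.

For (b), the slopes of $u$ are integers, so $\Dem(u,1/2)$ is a leader of size exactly $\rho$.
We use it in place of $\Sweep(u)$, and each iteration again costs $\cO(1)$ queries.
The price posted for $w$ would be negative only in the second branch with $p=0$.
There $\rho=0$, and we take $X=\emptyset$.
\end{proof}

A buyer who knows a leader of each offered size can pick the best entry of a menu with one more value query per size.

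\begin{corollary}
For gross substitutes buyers, a bundle-size pricing menu that offers $s$ sizes has randomized primitive complexity $\cO(s\log^2n)$.
\end{corollary}

\subsection{Query Lower-bounds}

We now show that items (a) and (c) of Theorem~\ref{th:main} cannot be improved.
Let $H_m=\sum_{i=1}^m1/i$, with $H_0=0$.

\begin{theorem}[Proof in App.~\ref{app:lower}]\label{th:lower}
Let $1\le k<n$.
Consider algorithms that make at most $q$ value and demand queries, on additive valuations with distinct positive item values.
\begin{enumerate}
\item[(a)] If a randomized algorithm finds a $k$-optimal set with probability at least $2/3$ on every instance, then $q\ge(H_{n-1}-1)/9$.
\item[(b)] If a deterministic algorithm finds a $k$-optimal set on every instance, then $q>n/3-1$.
\end{enumerate}
\end{theorem}

By Markov's inequality, (a) also gives an $\Omega(\log n)$ bound on the expected cost of zero-error algorithms.
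The difficulty is that a single answer carries a real number or $n$ bits, so counting information gives nothing.
We place the items at hidden scales around a common point, and show that $q$ queries uncover new scales at most $3q$ times.

\section{Discussion and Perspectives}

We showed that finding a $k$-optimal set has polylogarithmic query complexity on the whole class of gross substitutes, and that randomness is necessary for this.
The reason is Theorem~\ref{th:count}: one local test at a random set gives, with constant probability, a price that splits the global problem evenly.

One gap remains.
For arbitrary real values with repeated slopes and adversarial tie-breaking, our bounds are $\Omega(\log n)$ and $\cO(\log^2n)$.
We do not know whether ties make the problem strictly harder.

\appendix

\section{Sweep}\label{app:sweep}

This section proves Lemma~\ref{lem:sweep}.
The case $G=\emptyset$ is trivial, so assume $G\ne\emptyset$.
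Every price $\varepsilon$ is positive.
By Lemma~\ref{lem:basic}, $X$ is therefore always a leader of $u$ with $|X|\le\rho$, and $u/X$ has $\rho-|X|$ positive slopes.

Let $R_y$ contain each item of $G$ independently with probability $y$, and define
\[
Z_X(R)\triangleq\{e\in G\setminus(X\cup R):u(e\mid X\cup R)>0\},\qquad
a_X(y)\triangleq\sum_{e\in G\setminus X}\Prob\big(u(e\mid X\cup R_y)>0\big).
\]
By submodularity, both are non-increasing in each of their arguments.
We have $\E|Z_X(R_y)|=(1-y)a_X(y)$.
By monotonicity and submodularity, items outside $Z_X(R)$ add no value to any superset of $X\cup R$.
In particular, the test $u(X\cup R)<u(G)$ holds exactly when $Z_X(R)\ne\emptyset$.

\paragraph{Positive Marginals Are Numerous}
Give the items of $G\setminus X$ independent uniform arrival times in $[0,1]$, and add them to $X$ in this order.
Let $P$ be the set of those whose marginal on arrival is positive.
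Then $\E|P|=\int_0^1a_X(y)\,dy$.
Skipping the other items can only increase the marginals of the items of $P$, so $u(X\cup P)=u(G)$.
This forces $|P|\ge\rho-|X|$.
The interval $[0,2^{-K}]$ contributes at most $1/2$ to the integral.
Since $\rho-|X|$ is a non-negative integer, we get
\begin{equation}\label{eq:numerous}
\sum_{s=1}^K2^{-s}a_X(2^{-s})\ \ge\ \frac{\rho-|X|}{2}.
\end{equation}

\paragraph{Gain of One Round}
Condition on the past before round $s$.
Let $y=2^{-s-1}$ and $Z=Z_X(R)$.
If $Z\ne\emptyset$, let $T$ be the first index with $j_T\in Z$, and let $z=u(j_T\mid X\cup R)$.
Given $R$, the index $T$ is geometric with parameter $\beta=|Z|/|G|$, and $j_T$ is uniform in $Z$.
The search ends with $h=\lceil\log_2T\rceil$, so $J_h$ involves at most $T-1$ draws after $j_T$.
None of them falls in $Z$ with probability at least
\[ \E\big[(1-\beta)^{T-1}\mid R\big]=\frac1{2-\beta}\ge\frac12, \]
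independently of the identity of $j_T$.
On this event, $\varepsilon=z/(2n)<z$.
By Lemma~\ref{lem:basic}(ii), $X$ then gains at least $N(z)$ items, where $N(z)$ is the number of slopes of $u/X$ that are at least $z$.

Let $(R',Z',z')$ be an independent copy of $(R,Z,z)$, with $z$ (resp.\ $z'$) set to $0$ when $Z$ (resp.\ $Z'$) is empty.
Apply \eqref{eq:in} to $u/X$ and $R'\setminus X$, and take expectations.
For every fixed $z>0$,
\[
N(z)\ \ge\ y\sum_{e\in G\setminus X}\Prob\big(u(e\mid X\cup R')\ge z\big)\ \ge\ y\,\E\big[|Z'|\,\ind\{z'\ge z\}\big].
\]
By symmetry between the two copies, the expected gain of the round is at least
\[
\frac y2\,\E\big[\min(|Z|,|Z'|)\,\ind\{z'\ge z\}\big]\ \ge\ \frac y4\,\E\min(|Z|,|Z'|).
\]
Now $Z_X(R\cup R')\subseteq Z\cap Z'$, and $R\cup R'$ is a product sample of density at most $2y\le1/2$.
The expected gain is therefore at least
\[ \frac y4(1-2y)\,a_X(2y)\ \ge\ \frac{2^{-s}a_X(2^{-s})}{16}. \]

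\paragraph{Total Gain}
Let $X^*$ be the returned set.
In every round $X\subseteq X^*$, so $a_X\ge a_{X^*}$.
Summing over the rounds and applying \eqref{eq:numerous} to $X^*$ gives $\E|X^*|\ge(\rho-\E|X^*|)/32$.
Hence $\E|X^*|\ge\rho/33$.

\paragraph{Number of Queries}
A round costs $\cO(1)$ queries, plus $\cO(1)$ per unit move of $h$.
In round $s$, let $\lambda_s=\log_2(|G|/|Z|)$ if $Z\neq\emptyset$, and $\lambda_s=\Lambda\triangleq1+\log_2|G|$ otherwise.
In the first case, $\E[\,|h-\lambda_s|\mid R]=\cO(1)$ at the end of the round, because $\Prob(\beta T\le2^{-a})\le2^{-a}$ and $\Prob(\beta T>2^a)\le e^{1-2^a}$.
By the triangle inequality, it remains to show that $\lambda_K,\dots,\lambda_1$ has expected total variation $\cO(\log n)$.

Fix $\theta\in[0,\Lambda)$, and let $q_s$ be the probability that $\lambda_s\le\theta$, given the past before round $s$.
The sample of round $s-1$ stochastically contains the union of two independent samples of round $s$, and $X$ only grows.
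Hence $q_{s-1}\le q_s^2$ always holds, and
\[
\sum_{s=2}^K\Prob(\lambda_s>\theta\ge\lambda_{s-1})\ \le\ \sum_{s=2}^K\E[(1-q_s)q_s]\ \le\ \sum_{s=2}^K\E[q_s-q_{s-1}]\ \le\ 1.
\]
Upward and downward crossings of $\theta$ alternate, so there are at most $3$ crossings in expectation.
Integrating over $\theta$ bounds the expected total variation by $3\Lambda$. \qed

\section{Lower Bounds}\label{app:lower}

This section proves Theorem~\ref{th:lower}.
Both claims are trivial for $n=2$, so let $n\ge3$.
We fix a deterministic algorithm and pad it so that it makes exactly $q$ queries.
We let a parameter $\delta$ tend to $0$.
All implicit constants, and all $o(1)$ terms, depend on $n$ and $q$ only, and not on the algorithm.

\paragraph{Instances}
Let $\pi:\{1,\dots,n\}\to E$ be a uniform bijection.
Independently, let $\theta=(\omega,\xi)$ be uniform in $[0,1]^{2n}$.
The item values are
\[
x_{\pi(i)}\triangleq1+\sum_{l=1}^{i-1}\omega_l\delta^l+(\xi_i+c_i)\delta^i,
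\]
where $c_i=2$ if $i\le k-1$ or $i=n-1$, and $c_i=-2$ otherwise.
For small $\delta$, item $\pi(i)$ is worth more than all later items if $c_i=2$, and less than all of them otherwise.
The $k$-optimal set thus contains $\pi(n-1)$ and not $\pi(n)$.
A demand query returns $\{e:x_e>p_e\}$.

\paragraph{Bookkeeping}
For the analysis only, we maintain a depth $\ell$, initially $1$, and a set $B\subseteq\{\pi(1),\dots,\pi(\ell)\}$, initially empty.
Let $F=\{\pi(1),\dots,\pi(\ell)\}\setminus B$.
The other $n-\ell$ items are \emph{hidden}.
The equations given by value queries are kept in the solved form
\[ x_B+M\,x_{E\setminus B}=b. \]
An item of $B$ whose row of $M$ is zero is \emph{determined}.
To \emph{advance} on a non-zero row that vanishes on $F$ is to increase $\ell$ until $F$ meets the support of the row.

When a value query is asked, and before it is answered, we do the following.
\begin{enumerate}
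\item Eliminate $x_B$ from its linear form. If the resulting row is zero, do nothing more.
\item If this row vanishes on $F$, advance on it. Then pivot on the first item of $F$ in its support, which moves this item to $B$.
\item As long as some non-zero row of $M$ vanishes on $F$, advance on the first such row.
\end{enumerate}
Afterwards, every non-zero row of $M$ has a non-zero entry in a column of $F$.
The \emph{state} consists of the list of sets queried for value, the depth $\ell$, the prefix $\pi(1),\dots,\pi(\ell)$, and $B$.
It determines $M$, and it ranges over a finite set that depends on $n$ and $q$ only.

\begin{lemma}\label{lem:advances}
There are at most $3q$ advances.
\end{lemma}

\begin{proof}
Step 2 accounts for at most $q$ of them.
Consider the rank of the submatrix of $M$ formed by the columns of $F$.
It starts at $0$, never exceeds $q$, and does not decrease in an advance.
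A pivot subtracts a rank-one matrix from the old rows, deletes a column that has become zero on them, and adds a row.
It thus lowers the rank by at most $1$.
An advance in Step 3 adds a column that is non-zero on a previously zero row, so it raises the rank.
Step 3 therefore accounts for at most $2q$ advances.
\end{proof}

\paragraph{Prices Stay Away from Values}
Let $\eta_\tau=\delta^{\tau/(q+1)}$.
Query number $\tau$ is \emph{safe} if it is a value query, or if its prices satisfy $|x_e-p_e|\ge\eta_\tau\delta^\ell$ for every item $e$ that is not determined.
Here $\ell$ and the determined items are those at the time of the query.

\begin{lemma}\label{lem:safe}
For every $\pi$, all queries are safe with probability $1-o(1)$.
\end{lemma}

\begin{proof}
Fix $\pi$, an index $\tau$, a state, and an item $e$ that is not determined in this state.
Let $\Omega$ be the set of $\theta$ for which the first $\tau-1$ queries are safe and lead to this state, and query $\tau$ is a demand query with $|x_e-p_e|<\eta_\tau\delta^\ell$.
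By a union bound, it suffices to show that $\Omega$ has volume $o(1)$.

We build a direction $d\in\mathbb{R}^{2n}$ in which to move $\theta$.
\begin{itemize}
\item If $e$ is hidden, increase $\omega_\ell$ by $1$. This adds $\delta^\ell$ to all hidden values.
\item If $e\in F$, add $\delta^\ell$ to $x_e$ through its own parameter $\xi$.
\item If $e\in B$, do the same for an item $f\in F$ with $M_{ef}\ne0$.
\end{itemize}
In each case, also change the parameters $\xi$ of the items of $B$ so that all equations are preserved.
Items of $B\cup F$ have positions at most $\ell$, so $\|d\|_\infty=\cO(1)$.
Moving by $d$ changes every value by $\cO(\delta^\ell)$, changes $x_e$ by at least a constant times $\delta^\ell$ in absolute value, and leaves determined values unchanged.

Suppose that $\theta$ and $\theta+sd$ both lie in $\Omega$, with $|s|\le c\,\eta_{\tau-1}$ for a small constant $c$.
Earlier demand queries have margins at least $\eta_{\tau-1}\delta^\ell$ on all items that move.
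By induction, the first $\tau-1$ answers are the same at both points.
So is the price $p_e$, which forces $|s|<c'\eta_\tau$ for a constant $c'$.
The translates $\Omega+jc'\eta_\tau d$, for integers $0\le j\le c\,\eta_{\tau-1}/(c'\eta_\tau)$, are therefore pairwise disjoint.
They lie in a box of volume $\cO(1)$.
Hence $\Omega$ has volume $\cO(\eta_\tau/\eta_{\tau-1})=o(1)$.
\end{proof}

\paragraph{Hidden Items Stay Exchangeable}
The \emph{view} after $\tau$ queries consists of their answers and of the current state.

\begin{lemma}\label{lem:uniform}
For each $\tau$, the joint law of the view and of $\pi$ is within total variation $o(1)$ of a law under which, given the view, the hidden items are in uniformly random order.
\end{lemma}

\begin{proof}
Fix a state and two bijections $\pi,\pi'$ that extend its prefix.
It suffices to show that any event made of this state and of a measurable set of answer sequences has the same probability under $\pi$ and under $\pi'$, up to $o(1)$.

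Replacing $\pi$ by $\pi'$, with $\theta$ fixed, changes only hidden values, each by $\cO(\delta^{\ell+1})$.
Define $\theta'$ by shifting the parameters $\xi$ of the items of $B$ so that $x_B+Mx_{E\setminus B}$ recovers its former value.
This changes $x_B$ by $\cO(\delta^{\ell+1})$, and thus the shifts are $\cO(\delta)$.
They depend only on the parameters that are not shifted.
The map $\theta\mapsto\theta'$ is therefore a volume-preserving shear, and $\theta'\in[0,1]^{2n}$ with probability $1-\cO(\delta)$.

Suppose that the run on $(\pi,\theta)$ reaches the state through $\tau$ safe queries.
The instance $(\pi',\theta')$ satisfies the same equations and has the same determined values.
Its other values differ by $\cO(\delta^{\ell+1})=o(\eta_q\delta^\ell)$, which is below every margin.
By induction, it produces the same queries and the same answers.
It also produces the same state, since the bookkeeping reads only the queries and the prefix.
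With Lemma~\ref{lem:safe}, the probability of the event under $\pi$ is at most its probability under $\pi'$, plus $o(1)$.
Exchanging $\pi$ and $\pi'$ completes the proof.
\end{proof}

\paragraph{Conclusion}
Let $m=n-\ell$ be the number of hidden items, initially $n-1$, and let $m^*$ be its final value.
If $m^*\ge2$, a given output is correct for at most half of the orders of the hidden items, as is seen by swapping the last two.
By Lemma~\ref{lem:uniform},
\begin{equation}\label{eq:error}
\Prob(\text{error})\ \ge\ \tfrac12\,\Prob(m^*\ge2)-o(1).
\end{equation}

Consider an advance made while the hidden items are in uniform order.
It stops at the first member of a non-empty set of hidden items, and this set is determined by the view and the prefix revealed so far.
The items that stay hidden remain in uniform order.
Their number $m'$ stochastically dominates a uniform variable on $\{0,\dots,m-1\}$.
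Consequently,
\[
\E[H_m-H_{m'}]\le H_m-\frac1m\sum_{j=0}^{m-1}H_j=1,
\qquad
\Prob(m'=m-1)\ge\frac1n.
\]
By Lemma~\ref{lem:uniform}, applied before each query, we may use these two estimates for all advances.
This adds only $o(1)$ to the expectations below, whose variables are bounded in terms of $n$ and $q$.

\emph{Proof of (a).}
Lemma~\ref{lem:advances} gives $\E[H_{n-1}-H_{m^*}]\le3q+o(1)$.
By Markov's inequality,
\[ \Prob(m^*\le1)\le\frac{3q}{H_{n-1}-1}+o(1). \]
Assume $q<(H_{n-1}-1)/9$.
By \eqref{eq:error}, for small $\delta$, every deterministic algorithm errs with probability above $1/3$ on our distribution.
By averaging over its random choices, every randomized algorithm does so on some instance.

\emph{Proof of (b).}
Let $Y$ equal $n^j$ if $j$ advances were made and each revealed a single item, and let $Y=0$ otherwise.
Initially $Y=1$, and an advance does not decrease $Y$ in expectation.
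At the end, $\E Y\ge1-o(1)$ and $Y\le n^{3q}$.
So, with probability at least $n^{-3q}-o(1)$, we have $m^*\ge n-1-3q$.
If $q\le n/3-1$, this gives $m^*\ge2$.
By \eqref{eq:error}, the algorithm then errs with positive probability for small $\delta$. \qed

\end{document}
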